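# Gradient Descent for Similarity Caching under Long-Range Dependent Requests: A Sharp Learning-Rate Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—The similarity caching policy GRADES of Sabnis et al. moves cached objects by stochastic gradient steps. Its idealized update is known to approach the critical points of the expected cost when requests are independent and that cost is three times continuously differentiable. We remove both hypotheses, in the model where a miss costs as much as the approximation threshold. We allow any dependence for which the forecast of the next $n$ requests deviates from the nominal popularity by $O(n^H)$ in root mean square, with $1/2<H<1$. For a finite catalog, a bound on the Hurst parameter of the request counts is enough. The dissimilarity may be smooth, with arbitrary popularity, or a convex function of any norm, with a bounded popularity density. For non-increasing, non-summable learning rates, the cache approaches the set of (Clarke) critical points almost surely whenever $\sum_t\eta_t^{3-2H}<\infty$. The condition is sharp: for each $H$, one stationary request process defeats every such schedule for which the series diverges. We also prove a finite-time bound.**

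## I. Introduction

A similarity cache may answer a request with a stored object that is only close to the requested one. This saves a trip to the server at the price of some loss in quality, a useful trade in multimedia retrieval and recommendation [3], [4]. When objects are embedded in $\mathbb R^d$, choosing what to store becomes a continuous, non-convex optimization problem.

Sabnis et al. [1], [2] proposed GRADES, which moves the object serving each request by a gradient step of size $\eta_t$. Their main result [1, Theorem IV.2] assumes i.i.d. requests, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. It states that the gradient of the expected cost tends to zero almost surely if this cost is of class $C^3$, and along a subsequence if it is of class $C^2$.

Both hypotheses are restrictive. With two or more cached objects, the expected cost is not even differentiable everywhere, except in trivial cases (Sect. IV-A). Real requests are also correlated [5]. Network and web traffic is often *long-range dependent*: counts over a window of length $n$ have variance of order $n^{2H}$, with Hurst parameter $H>1/2$ [6], [7].

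This paper determines which non-increasing learning rates work for such traffic. We study the idealized update of [1], with miss cost equal to the threshold. We assume a smooth dissimilarity or, for non-smooth ones such as norms, a bounded popularity density (Assumption 1). On the requests we impose one second-moment bound, with exponent $H\in(1/2,1)$ (Assumption 2). They need not be stationary, Markovian or mixing. Square summability must then be replaced by

$$\sum_t\eta_t^{\,3-2H}<\infty .$$

Under this condition the expected cost converges and all limit points are critical (Theorem IV.2). Without it, convergence can fail even for a quadratic cost (Theorem IV.3). For example, when $H=0.8$, the rate $\eta_t=t^{-\alpha}$ with $0<\alpha\le1$ is safe exactly when $\alpha>5/7$.

We also consider smooth, strictly increasing Euclidean dissimilarities and popularity densities with convex support. If the cached objects start in the support and the steps do not overshoot, the objects stay apart and the ordinary gradient tends to zero (Theorem IV.4).

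Sect. II reviews earlier results and Sect. III sets up the model. Sect. IV states the guarantees, and Sect. V lists traffic models that they cover. The proofs are in the appendices.

## II. Related Work

With quadratic dissimilarity and a large threshold, GRADES is online $k$-means. Bottou [8], Pagès [9], Tang and Monteleoni [10], and Dasgupta, Mahajan and So [11] analyze this algorithm for independent samples. The points of non-differentiability are commonly excluded by a hypothesis, such as asymptotic separation of the centers [9] or non-degeneracy of the stationary points [10], [11]. For martingale noise and a Lipschitz gradient, the third derivative is known to be unnecessary [12].

Dependent samples have been studied under additional structure. Duchi et al. [13] treat convex losses, and Alacaoglu and Lyu [14] smooth non-convex ones, both under mixing conditions. Fort et al. [15] allow discontinuous updates driven by a Markov chain. They require a Hölder bound on the mean oscillation of the update and a smooth Lyapunov function.

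The closest work on long memory concerns convergence to a single target. Anantharam and Borkar [16] consider a stable Lipschitz drift with additive fractional noise. Laruelle and Pagès [17] assume a pathwise Lyapunov condition and an averaging rate $\varepsilon_t$, and require $\sum_t t\varepsilon_t\eta_t^2<\infty$. For $\varepsilon_t=t^{H-1}$ and $\eta_t=t^{-\alpha}$ this means $\alpha>(1+H)/2$, whereas we need $\alpha>1/(3-2H)$.

The differential inclusion method [18], [19] accepts very general noise. To conclude that limit points are critical, it uses a Sard-type hypothesis on the critical values, which we do not need. Saddle avoidance [20], [21] is a separate question that we do not address. To our knowledge, the sharp condition proved here is new even for smooth non-convex costs.

Our proof borrows several ideas:

- Davis and Drusvyatskiy [22] used the Moreau envelope as a Lyapunov function for weakly convex problems. We use its upper version [23].
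- Letting the dependence act on function values instead of gradients appears in [13].
- Assumption 2 is a projective condition in the style of Maxwell and Woodroofe [24].
- The dyadic decomposition with conditional expectations comes from Young integration and stochastic sewing [25].
- Heavy-tailed bursts are a standard model of long-range dependence [7].

The new step is to use envelopes at *all* time scales, each with an added anchor, to bound the displacements that the dyadic decomposition needs.

## III. Problem Definition

Requests $x_1,x_2,\dots$ belong to a compact set $\mathcal X\subset\mathbb R^d$. The cache state is $y=(y^{(1)},\dots,y^{(k)})\in\mathbb R^{kd}$. We write $|\cdot|$ for the Euclidean norm.

Serving $x$ with object $i$ costs $\varphi(y^{(i)}-x)$, where $\varphi(z)=h(\|z\|)$ for some norm $\|\cdot\|$. The function $h$ is continuous, non-negative and non-decreasing, and it eventually exceeds the threshold $C_\theta>0$. A request is a hit if some object serves it at cost at most $C_\theta$, and a miss otherwise. Given a popularity distribution $\mu$ on $\mathcal X$, let

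$$C(x,y)=\min\Big\{C_\theta,\ \min_i\varphi(y^{(i)}-x)\Big\},\qquad \mathcal C(y)=\int C(x,y)\,\mu(dx). \tag{1}$$

This is the cost of [1] when the catalog equals $\mathcal X$ and the retrieval cost equals $C_\theta$, as in the experiments there. Other miss costs lead to the same update, but our conclusions always refer to (1).

**Assumption 1.** One of the following holds.

(a) $\varphi$ has a locally Lipschitz gradient, and $\mu$ is arbitrary.

(b) $h=h_1-h_2$ with $h_1,h_2$ convex and non-decreasing, and $\mu$ has a bounded density.

Case (a) includes the squared Euclidean distance on a finite catalog. Case (b) includes every norm, with $h$ convex or of class $C^2$. In case (b), $\nabla\varphi$ means $\nabla\varphi_1-\nabla\varphi_2$, for fixed Borel selections of subgradients of $\varphi_j=h_j(\|\cdot\|)$.

The idealized GRADES update is

$$y_{t+1}=y_t-\eta_t\,g(x_t,y_t), \tag{2}$$

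with deterministic $y_1$ and $\eta_t\in(0,1]$. Upon a miss, $g(x,y)=0$. Upon a hit, the only non-zero block of $g(x,y)$ is $\nabla\varphi(y^{(i)}-x)$, where $i$ is a cheapest object, chosen by any Borel rule.

Let $B$ bound both $|g|$ and the Lipschitz constant of $C(x,\cdot)$. An object moves only when it is within a bounded distance of $\mathcal X$, and then by at most $B$. Hence $(y_t)$ is bounded. The projection term of [1] is never triggered if its ball is large enough, so we omit it.

Let $(\mathcal F_t)_{t\ge0}$ be a filtration such that $x_t$ is $\mathcal F_t$-measurable. The forecast excess of the next $n$ requests is the signed measure

$$\nu_{t,n}=\sum_{s=t+1}^{t+n}\big(\Pr(x_s\in\cdot\mid\mathcal F_t)-\mu\big).$$

We write $\|\nu\|_{TV}=\sup_{|f|\le1}|\int f\,d\nu|$.

**Assumption 2.** There are $K\ge0$ and $H\in(1/2,1)$ such that $\mathbb E\|\nu_{t,n}\|_{TV}^2\le K^2n^{2H}$ for all $t\ge0$ and $n\ge1$.

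## IV. The Gradient-based Algorithm under Dependent Requests

The update $g(x,y)$ is discontinuous in $y$, and $x_t$ is correlated with $y_t$. We therefore cannot replace $y_t$ by an earlier state at a small cost. We first bound the update by a quantity for which this is possible.

### A. Introducing an Envelope

**Lemma IV.1.** *Under Assumption 1, there are $L\ge1$ and a Borel function $\psi$ such that, for all $x,y,u$ and every tie-breaking rule,*

$$\langle g(x,y),u\rangle\ \ge\ \mathcal C(y+u)-\mathcal C(y)-L|u|^2+\psi(x,y,u). \tag{3}$$

*The function $\psi$ is $L$-Lipschitz in $(y,u)$, vanishes for $u=0$, and satisfies $\int\psi(x,y,u)\,\mu(dx)=0$.*

The proof is in App. A. Averaging (3) shows that $G(y)=\int g(x,y)\,\mu(dx)$ belongs to

$$\partial\mathcal C(y)=\{v:\ \mathcal C(y+u)\le\mathcal C(y)+\langle v,u\rangle+L|u|^2\ \text{ for all }u\}.$$

Hence $\mathcal C-L|\cdot|^2$ is concave, and $\partial\mathcal C$ is the Clarke generalized gradient. It equals $\{\nabla\mathcal C(y)\}$ wherever $\mathcal C$ is differentiable. We call $y$ *critical* if $0\in\partial\mathcal C(y)$.

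A generalized gradient is needed when $k\ge2$. Place all objects at one point $a$, give object 1 the hits in a Borel set $E$, and give object 2 the other hits. Each choice of $E$ yields an element of $\partial\mathcal C$. These elements all agree only if $\nabla\varphi(a-x)=0$ for $\mu$-almost every hit $x$.

Set $\ell_0=1/(8L)$. For $0<\ell\le\ell_0$, define the envelope

$$Q_\ell(y)=\max_z\Big\{\ell\,\mathcal C(z)-\tfrac12|z-y|^2\Big\}.$$

The objective is strongly concave, so it has a unique maximizer $z_\ell(y)$. Let

$$u_\ell(y)=z_\ell(y)-y,\qquad \mathcal G(y)=u_{\ell_0}(y)/\ell_0 .$$

The optimality condition reads $\mathcal G(y)\in\partial\mathcal C\big(y+\ell_0\mathcal G(y)\big)$. Thus $\mathcal G$ vanishes exactly at the critical points. When $\mathcal G(y)$ is small, $y$ is close to a state with a small generalized gradient.

### B. Convergence

**Theorem IV.2.** *Let Assumptions 1 and 2 hold, and let $(\eta_t)$ be non-increasing with $\sum_t\eta_t=\infty$. There is a constant $A$, depending only on $B,L,C_\theta,K,H$, such that for every $T$*

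$$\sum_{t=1}^T\eta_t\,\mathbb E|\mathcal G(y_t)|^2\le A\Big(1+\sum_{t=1}^T\eta_t^{3-2H}\Big). \tag{4}$$

*If $\sum_t\eta_t^{3-2H}<\infty$, then almost surely $\mathcal C(y_t)$ converges, $\mathcal G(y_t)\to0$, and every limit point of $(y_t)$ is critical. If moreover $\mathcal C$ is continuously differentiable near the limit points, then $\nabla\mathcal C(y_t)\to0$.*

The proof is in App. B. With the constant rate $\eta=T^{-1/(3-2H)}$, the bound (4) gives

$$\frac1T\sum_{t=1}^T\mathbb E|\mathcal G(y_t)|^2\le 2A\,T^{-\frac{2-2H}{3-2H}} .$$

Traffic that satisfies the bound of Assumption 2 with an exponent at most $1/2$ satisfies it for every $H>1/2$. It then suffices that $\sum_t\eta_t^p<\infty$ for some $p<2$. For i.i.d. requests, the almost sure conclusions hold under exactly the learning-rate conditions of [1], by a standard argument given at the end of App. B.

### C. Necessity of the Learning-Rate Condition

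**Theorem IV.3.** *Let $k=d=1$, $\varphi(z)=z^2/2$, $C_\theta=3$ and $y_1\in[-1,1]$. Let $\mu$ be uniform on $\mathcal X=\{-1,1\}$. For each $H\in(1/2,1)$ there is a stationary request process satisfying Assumption 2 with the following properties.*

*(i) For every non-increasing $(\eta_t)$ with $\sum_t\eta_t^{3-2H}=\infty$, almost surely $\limsup_t|\nabla\mathcal C(y_t)|>1/4$.*

*(ii) There is $c>0$ such that every constant rate $\eta$ gives $\mathbb E|\mathcal G(y_t)|^2\ge c\,\eta^{2-2H}$ for all $t>\lceil1/\eta\rceil$.*

The proof is in App. C. A non-increasing, non-summable schedule therefore works for all instances satisfying Assumptions 1 and 2 with exponent $H$ *if and only if* $\sum_t\eta_t^{3-2H}<\infty$. Part (ii) shows that the exponent in (4) cannot be increased.

### D. Separation of the Cached Objects

A critical state may contain several copies of one object, and the ordinary gradient need not exist there. In the following setting such states cannot be limit points. The conclusion of [1, Theorem IV.2] then holds in its original form.

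**Theorem IV.4.** *Let the hypotheses of Theorem IV.2 hold, with Assumption 1(a) and $\sum_t\eta_t^{3-2H}<\infty$. Suppose also that:*

- *the norm is Euclidean, $h(0)<C_\theta$, and $h'>0$ on $(0,\infty)$;*
- *$\mu$ has a density, its support is $\mathcal X$, and $\mathcal X$ is convex;*
- *$y_1\in\mathcal X^k$ and $\eta_1\bar\kappa\le1$, where $\bar\kappa=\sup\{h'(r)/r:\ 0<r\le\operatorname{diam}\mathcal X\}$.*

*Then, almost surely,*

$$\liminf_{t\to\infty}\ \min_{i\ne j}|y_t^{(i)}-y_t^{(j)}|>0\qquad\text{and}\qquad\lim_{t\to\infty}\nabla\mathcal C(y_t)=0 .$$

The density need not be continuous or bounded. The constant $\bar\kappa$ is finite because $\nabla\varphi$ is locally Lipschitz and vanishes at the origin. The proof is in App. D.

## V. Traffic Models

We verify Assumption 2 in three settings.

*a) Finite catalog.* Let $N_x(t,n)$ count the requests for $x$ among $x_{t+1},\dots,x_{t+n}$. Suppose that, uniformly in $t$,

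$$\mathbb E\big(N_x(t,n)-n\mu(x)\big)^2=O(n^{2H})\quad\text{for each }x. \tag{5}$$

We have $\|\nu_{t,n}\|_{TV}=\sum_x|\mathbb E[N_x(t,n)-n\mu(x)\mid\mathcal F_t]|$. Assumption 2 follows from the Minkowski and conditional Jensen inequalities. For stationary traffic, (5) is the usual variance bound defining a Hurst parameter. Nothing else is required, and the sequence may even be deterministic.

*b) Modulated popularity.* Let a process $(\sigma_t)$ take finitely many values, with counts $N_c$ that satisfy (5) for frequencies $\pi_c$. Given this process, draw the $x_t$ independently from distributions $\mu_{\sigma_t}$. Take $\mu=\sum_c\pi_c\mu_c$ and include the whole process $(\sigma_t)$ in $\mathcal F_0$. Then $\nu_{t,n}=\sum_c(N_c(t,n)-n\pi_c)\mu_c$, and Assumption 2 holds.

*c) Slow mixing.* Let $(x_t)$ be stationary with marginal $\mu$ and $\beta$-mixing coefficients $\beta(j)=O(j^{2H-2})$. The variable $\|\Pr(x_{t+j}\in\cdot\mid\mathcal F_t)-\mu\|_{TV}$ is at most $2$ and has mean at most $2\beta(j)$. Its $L^2$ norm is thus $O(j^{H-1})$. Summing over $j\le n$ gives Assumption 2.

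## VI. Conclusions

The idealized GRADES update needs neither independent requests nor a differentiable expected cost to approach the critical points of (1). Under Assumptions 1 and 2, the exact condition on a non-increasing, non-summable learning rate is $\sum_t\eta_t^{3-2H}<\infty$.

We have not shown that the state converges to a single point, or that its limit points are local minima. Non-smooth dissimilarities on a finite catalog are not covered. As in the theorem of [1], the physical cache and the grafted policies are outside the analysis.

## Appendix A: Proof of Lemma IV.1

*Proof.* In case (a), let $\rho=0$. In case (b), let $\rho$ be a convex, globally Lipschitz function that equals $\varphi_1$ within distance 1 of $\{\varphi\le C_\theta\}$. It is obtained by continuing $h_1$ linearly beyond a large radius. Write

$$\Delta\rho(z,v)=\rho(z+v)+\rho(z-v)-2\rho(z)\ge0 .$$

There is a constant $L_0$ such that, for $\varphi(z)\le C_\theta$ and $|v|\le1$,

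$$\varphi(z+v)-\varphi(z)\le\langle\nabla\varphi(z),v\rangle+\Delta\rho(z,v)+L_0|v|^2 .$$

In case (a) this is Taylor's inequality. In case (b) it follows from the subgradient inequalities $\langle\nabla\varphi_1(z),v\rangle\ge\varphi_1(z)-\varphi_1(z-v)$ and $\langle\nabla\varphi_2(z),v\rangle\le\varphi_2(z+v)-\varphi_2(z)$.

Enlarge $L_0$ so that $L_0\ge C_\theta+B$, and define

$$\psi_0(x,y,u)=C(x,y+u)-C(x,y)-\sum_{i=1}^k\Delta\rho(y^{(i)}-x,u^{(i)}).$$

Then $\psi_0(x,y,u)\le\langle g(x,y),u\rangle+L_0|u|^2$. For a hit with $|u|\le1$, this follows by serving $x$ with the same object in state $y+u$. For a miss, $\psi_0\le0$ and $g=0$. For $|u|>1$, it follows from $\psi_0\le C_\theta$ and the choice of $L_0$.

Next we show that $\int\Delta\rho(a-x,v)\,\mu(dx)\le L_1|v|^2$ for all $a,v\in\mathbb R^d$. Only case (b) needs an argument. For $|v|>1$, use that $\rho$ is Lipschitz. For $|v|\le1$, take a smooth, compactly supported $\chi\ge0$ that dominates the density. The integral is at most

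$$\int\Delta\rho(a-x,v)\chi(x)\,dx=\int\big(\rho(a-x)-\rho(a)\big)\big(\chi(x+v)+\chi(x-v)-2\chi(x)\big)\,dx .$$

The second factor is $O(|v|^2)$ and is supported in a fixed bounded set. On that set the first factor is bounded uniformly in $a$.

It follows that $\int\psi_0\,d\mu\ge\mathcal C(y+u)-\mathcal C(y)-L_1|u|^2$. Also, $\psi_0$ vanishes at $u=0$ and is Lipschitz in $(y,u)$, uniformly in $x$. The function $\psi=\psi_0-\int\psi_0\,d\mu$ has all the required properties for $L$ large enough. □

## Appendix B: Proof of Theorem IV.2

Here $A$ denotes constants that depend only on $B,L,C_\theta,K,H$ and may change between lines. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm.

### 1) Continuous time

Let $\tau_t=\sum_{s<t}\eta_s$. For $\tau\in[\tau_t,\tau_{t+1})$, set

$$x(\tau)=x_t,\quad\eta(\tau)=\eta_t,\quad\mathcal F(\tau)=\mathcal F_t,\quad y(\tau)=y_t-(\tau-\tau_t)g(x_t,y_t).$$

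The path $y(\cdot)$ is $B$-Lipschitz, and $y(\tau)$ is $\mathcal F(\tau)$-measurable.

**Lemma B.1.** *Let $J$ be a deterministic interval with left endpoint $a$ and length at most $\ell$. Let $f$ be an $\mathcal F(a)$-measurable random function on $\mathcal X$, with $\int f\,d\mu=0$ and $\sup|f|\le D$ for a random variable $D$. Then*

$$\Big|\mathbb E\int_Jf(x(\tau))\,d\tau\Big|\le(K+1)\,\eta(a)^{1-H}\ell^H\,\|D\|_2 .$$

*Proof.* Let $a\in[\tau_t,\tau_{t+1})$, and let $\omega_s$ be the length of $J\cap[\tau_s,\tau_{s+1})$. The integral equals $\sum_{s\ge t}\omega_sf(x_s)$. For its first term, use $\omega_t\le\min\{\eta_t,\ell\}\le\eta_t^{1-H}\ell^H$.

The weights $(\omega_s)_{s>t}$ are non-increasing, are at most $\eta_t$, and have sum at most $\ell$. With $n(r)=\#\{s>t:\omega_s>r\}$,

$$\sum_{s>t}\omega_sf(x_s)=\int_0^{\eta_t}\sum_{s=t+1}^{t+n(r)}f(x_s)\,dr .$$

The conditional mean of the inner sum given $\mathcal F_t$ is $\int f\,d\nu_{t,n(r)}$. By Cauchy–Schwarz, its mean has absolute value at most $Kn(r)^H\|D\|_2$. Since $\int n(r)\,dr\le\ell$, Hölder's inequality gives $\int_0^{\eta_t}n(r)^Hdr\le\eta_t^{1-H}\ell^H$. □

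### 2) Anchored envelopes

For $\ell\le\ell_0$, $\gamma\in\{0,1/8\}$ and an anchor $w\in\mathbb R^{kd}$, let

$$\Psi(y)=\max_z\Big\{\ell\,\mathcal C(z)+\tfrac\gamma2|z-w|^2-\tfrac12|z-y|^2\Big\}.$$

For $\gamma=0$ this is $Q_\ell$. Since $2\ell L+\gamma\le1/2$, the objective is $\frac12$-strongly concave. Write its maximizer as $y+u(y)$. At any point $z$, the objective is at most $\Psi(y)-\frac14|z-y-u(y)|^2$.

The function $\Psi+\frac12|\cdot|^2$ is the conjugate of a $\frac12$-strongly convex function. Its gradient is therefore the maximizer, and is 2-Lipschitz. Hence $\nabla\Psi=u$, and $u$ is 3-Lipschitz.

We need three comparisons with $Q_\ell$:

$$\Psi(y)\ge Q_\ell(y)+\tfrac\gamma2|z_\ell(y)-w|^2, \tag{6}$$

$$\Psi(y)=Q_\ell(y)\quad\text{if }w=z_\ell(y), \tag{7}$$

$$|u(w)|\le2|u_\ell(w)|. \tag{8}$$

For (6), insert $z=z_\ell(y)$. For (7), the objective of $Q_\ell(y)$ is at most $Q_\ell(y)-\frac14|z-w|^2$, and $\gamma/2\le1/4$. For (8), strong concavity of the objective of $Q_\ell(w)$ gives

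$$Q_\ell(w)\le\Psi(w)\le Q_\ell(w)-\tfrac14|u(w)-u_\ell(w)|^2+\tfrac\gamma2|u(w)|^2 ,$$

so that $|u(w)-u_\ell(w)|\le\frac12|u(w)|$.

Now write $u=u(y)$ and compare the maximizer with $z=y$:

$$\ell\big(\mathcal C(y+u)-\mathcal C(y)\big)\ge\big(\tfrac34-\tfrac\gamma2\big)|u|^2-\gamma|u||y-w| .$$

For $\gamma=0$ this shows that $|u_\ell|\le2B\ell$. Since $\ell L\le1/8$, it also gives

$$\ell\big(\mathcal C(y+u)-\mathcal C(y)-L|u|^2\big)\ge\tfrac12|u|^2-\gamma|u||y-w|\ge\tfrac14|u|^2-\gamma^2|y-w|^2 .$$

On $(\tau_t,\tau_{t+1})$, the derivative of $\Psi(y(\tau))$ is $-\langle g(x_t,y_t),u(y(\tau))\rangle$. Apply (3), and replace $y_t$ by $y(\tau)$ on its right side, at a cost of at most $(2B+L)B\eta_t$. For almost every $\tau$ we obtain

$$\frac{d}{d\tau}\Psi(y(\tau))\le-\frac{|u(y(\tau))|^2}{4\ell}+\frac{\gamma^2}{\ell}|y(\tau)-w|^2-f(x(\tau),y(\tau))+A\eta(\tau), \tag{9}$$

where $f(x,y)=\psi(x,y,u(y))$. This function has $\mu$-mean zero and is $4L$-Lipschitz in $y$. By (8), $|f(x,w)|\le2L|u_\ell(w)|$. These constants do not depend on $\ell$.

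### 3) The noise across scales

Fix a horizon $S$ that is a multiple of $\ell_0$. For $j\ge0$, divide $[0,S)$ into *level-$j$ intervals* of length $\ell_j=2^{-j}\ell_0$. A level-$j$ interval $I$ with left endpoint $a_I$ receives the $\mathcal F(a_I)$-measurable anchor

$$w_I=z_{\ell_j}(y(a_I)).$$

Let $w_j(\tau)=w_I$ for $\tau\in I$. Then $|y(\tau)-w_j(\tau)|\le3B\ell_j$. Define

$$P_j=\frac1{\ell_j}\mathbb E\int_0^S|y(\tau)-w_j(\tau)|^2d\tau,\qquad U_j=\frac1{\ell_j}\mathbb E\int_0^S|u_{\ell_j}(y(\tau))|^2d\tau,$$

$$Z^2=\sup_{j\ge0}\,(P_j+U_j),\qquad\Gamma^2=1+\int_0^S\eta(\tau)^{2-2H}d\tau .$$

Since $P_j+U_j\le13B^2\ell_jS$, the quantity $Z$ is finite. We will show that $Z\le A\Gamma$.

**Lemma B.2.** *Fix $j\ge0$ and $s\in[0,1]$. For each level-$j$ interval $I$, let $I^s=[a_I,a_I+s\ell_j)$, and let $f_I(x,y)$ be an $\mathcal F(a_I)$-measurable random function. Suppose that $f_I$ has $\mu$-mean zero, is $4L$-Lipschitz in $y$, and satisfies $|f_I(x,w_I)|\le2L|u_{\ell_j}(w_I)|$. Then*

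$$\Big|\mathbb E\sum_I\int_{I^s}f_I(x(\tau),y(\tau))\,d\tau\Big|\le A\Gamma Z .$$

*Proof.* For $\tau\in I$ we have the uniformly convergent expansion

$$f_I(x,y(\tau))=f_I(x,w_j(\tau))+\sum_{i>j}\big[f_I(x,w_i(\tau))-f_I(x,w_{i-1}(\tau))\big].$$

Give the first term the index $i=j$. On a level-$i$ interval $J\subset I$, the term of index $i$ does not depend on $\tau$. It is an $\mathcal F(a_J)$-measurable function of $x$ with $\mu$-mean zero. It is bounded by $4LD_J$, where $D_J=|u_{\ell_j}(w_J)|$ if $i=j$, and $D_J$ is the value of $|w_i-w_{i-1}|$ on $J$ if $i>j$.

Sum over the level-$i$ intervals. For $i>j$,

$$\sum_J\|D_J\|_2^2=\frac1{\ell_i}\mathbb E\int_0^S|w_i-w_{i-1}|^2d\tau\le2P_i+4P_{i-1}\le6Z^2 .$$

For $i=j$, the sum is at most $2U_j+18P_j\le18Z^2$, because $u_{\ell_j}$ is 3-Lipschitz. Since $\eta(\cdot)$ is non-increasing and at most 1,

$$\sum_J\eta(a_J)^{2-2H}\ell_i^{2H}\le\ell_i^{2H-1}\Big(\ell_i+\int_0^S\eta(\tau)^{2-2H}d\tau\Big)\le\ell_i^{2H-1}\Gamma^2 .$$

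Each set $J\cap I^s$ is empty or is an initial part of $J$, so Lemma B.1 applies to it. By Cauchy–Schwarz, the terms of index $i$ contribute at most $A\ell_i^{H-1/2}\Gamma Z$. These bounds are summable over $i$ because $H>1/2$. □

### 4) Closing the estimate

Fix $j$ and $s\in[0,1]$, and write $\ell=\ell_j$ and $\gamma=1/8$. Consider a level-$j$ interval $I=[a,b)$, and let $c=a+s\ell$.

On $[a,c)$, integrate (9) for the envelope anchored at $w_I$, and call its noise function $f_I$. Using (7) at time $a$ and (6) at time $c$, we get

$$Q_\ell(y(c))+\frac\gamma2|z_\ell(y(c))-w_I|^2\le Q_\ell(y(a))+\int_a^c\Big[\frac{\gamma^2}\ell|y-w_I|^2-f_I+A\eta\Big]d\tau. \tag{10}$$

On $[c,b)$, integrate (9) for $Q_\ell$ itself, and call its noise function $f^0$:

$$Q_\ell(y(b))\le Q_\ell(y(c))+\int_c^b\Big[-\frac{|u_\ell(y)|^2}{4\ell}-f^0+A\eta\Big]d\tau. \tag{11}$$

We sum these inequalities over $I$ and take expectations. The values of $Q_\ell$ telescope, and $0\le Q_\ell\le\ell C_\theta$. Lemma B.2 bounds the noise terms, once we write $\int_c^b=\int_I-\int_{I^s}$. Also $\int_0^S\eta\,d\tau\le\Gamma^2$. Together, these three contributions are at most

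$$R=A(\Gamma^2+\Gamma Z),$$

with $A$ independent of $j$, $s$ and $S$.

Using (11) alone with $s=0$ gives $U_j\le4R$. Using both inequalities gives, for every $s$,

$$\frac\gamma2\,\mathbb E\sum_I|z_\ell(y(a_I+s\ell))-w_I|^2\le\gamma^2P_j+R .$$

Integrating over $s\in[0,1]$ yields

$$\frac1\ell\,\mathbb E\int_0^S|z_\ell(y(\tau))-w_j(\tau)|^2d\tau\le\tfrac14P_j+16R .$$

Since $|y-w_j|^2\le2|u_\ell(y)|^2+2|z_\ell(y)-w_j|^2$, we obtain $P_j\le8R+\frac12P_j+32R$. Thus $P_j+U_j\le84R$ for every $j$, and so $Z^2\le A(\Gamma^2+\Gamma Z)$. As $Z$ is finite,

$$Z\le A\Gamma. \tag{12}$$

### 5) Conclusion

For $\tau\in[\tau_t,\tau_{t+1})$ we have $|\mathcal G(y_t)|^2\le2|\mathcal G(y(\tau))|^2+A\eta_t^2$. Let $S$ be the largest multiple of $\ell_0$ not exceeding $\tau_{T+1}$. Then $\Gamma^2\le1+\sum_{t\le T}\eta_t^{3-2H}$. Use $U_0\le A\Gamma^2$ on $[0,S)$, and $|\mathcal G|\le2B$ on $[S,\tau_{T+1})$. This proves (4).

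Now suppose that $\sum_t\eta_t^{3-2H}<\infty$, so that $\Gamma$ stays bounded as $S\to\infty$. By (12), the function $\tau\mapsto|\mathcal G(y(\tau))|$ is almost surely square integrable on $[0,\infty)$. It is also Lipschitz, so it tends to zero. Since $\mathcal G$ is continuous, every limit point is critical. The claim on $\nabla\mathcal C(y_t)$ follows because $(y_t)$ is bounded.

For the convergence of the cost we use the Robbins–Siegmund theorem [26]. It states that if non-negative adapted sequences satisfy $\mathbb E[V_{n+1}\mid\mathcal H_n]\le V_n-a_n+b_n$ and $\sum_nb_n<\infty$ almost surely, then almost surely $V_n$ converges and $\sum_na_n<\infty$.

Take $\ell=\ell_0$, $I_n=[n\ell_0,(n+1)\ell_0)$, $\mathcal H_n=\mathcal F(n\ell_0)$ and $V_n=Q_{\ell_0}(y(n\ell_0))$. By (11), the required inequality holds with $a_n=0$ and

$$b_n=A\int_{I_n}\eta\,d\tau+|e_n|,\qquad e_n=\mathbb E\Big[\int_{I_n}f^0\,d\tau\ \Big|\ \mathcal H_n\Big].$$

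Lemma B.2 with $f_{I_n}=\operatorname{sign}(e_n)f^0$, together with (12), gives $\sum_n\mathbb E|e_n|<\infty$. Hence $V_n$ converges.

Since $\nabla Q_{\ell_0}(y(\tau))\to0$, the function $Q_{\ell_0}(y(\tau))$ converges as well. Finally, $0\le Q_{\ell_0}(y)-\ell_0\mathcal C(y)\le\ell_0B|u_{\ell_0}(y)|$, so $\mathcal C(y_t)$ converges. □

*Independent requests.* Integrating (9) over one step, with $\gamma=0$ and $\ell=\ell_0$, gives

$$Q_{\ell_0}(y_{t+1})\le Q_{\ell_0}(y_t)-\tfrac{\ell_0}4\eta_t|\mathcal G(y_t)|^2-\eta_tf^0(x_t,y_t)+A\eta_t^2 .$$

This does not use monotonicity of $(\eta_t)$. For i.i.d. requests, $f^0(x_t,y_t)$ has conditional mean zero. If $\sum_t\eta_t^2<\infty$, then [26] shows that $Q_{\ell_0}(y_t)$ converges and $\sum_t\eta_t|\mathcal G(y_t)|^2<\infty$. If also $\sum_t\eta_t=\infty$, the almost sure conclusions follow as above.

## Appendix C: Proof of Theorem IV.3

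*Proof.* Let $p=3-2H\in(1,2)$. Divide time into bursts by a stationary renewal process whose lengths satisfy $\Pr(\xi\ge n)=n^{-p}$ for integers $n\ge1$. Each burst repeats one request, chosen independently and uniformly from $\{-1,1\}$.

Two times at distance $j\ge1$ lie in the same burst with probability

$$q_j=\frac1{\mathbb E\xi}\sum_{n>j}n^{-p}=\Theta(j^{1-p}).$$

Thus $\mathbb E[x_tx_{t+j}]=q_j$, and the sum of $n$ consecutive requests has variance $\Theta(n^{3-p})=\Theta(n^{2H})$. This gives (5), and hence Assumption 2.

Every request is a hit, and $y_{t+1}=(1-\eta_t)y_t+\eta_tx_t\in[-1,1]$. For $|y|\le8/7$ we have $\mathcal C(y)=(1+y^2)/2$. On $[-1,1]$, therefore, $\nabla\mathcal C(y)=y$ and $\mathcal G(y)=y/(1-\ell_0)$.

Consider a run of identical requests $x$ whose learning rates sum to at least 1. At its end $|y-x|\le2/e$, so

$$|y|\ge1-2/e>1/4. \tag{13}$$

(i) Let $\xi_m$ be the length of the $m$-th complete burst, and fix an integer $b>\mathbb E\xi$. By the strong law of large numbers, this burst ends before time $bm$ for all large $m$. Its learning rates are then at least $\eta_{bm}$. By monotonicity of $(\eta_t)$,

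$$\sum_m\Pr(\xi_m\ge1/\eta_{bm})\ge2^{-p}\sum_m\eta_{bm}^p=\infty .$$

These events are independent, so infinitely many of them occur almost surely. Hence (13) holds infinitely often.

(ii) Let $n=\lceil1/\eta\rceil$. The $n$ requests before time $t$ lie in one burst with probability at least $q_n=\Theta(\eta^{2-2H})$. On that event, (13) gives $|\mathcal G(y_t)|>1/4$. □

## Appendix D: Proof of Theorem IV.4

*Proof.* Upon a hit, the serving object moves by $\eta_t\kappa(x_t-y_t^{(i)})$, where $\kappa=h'(r)/r\le\bar\kappa$ and $r$ is its distance from $x_t$. It does not move if $r=0$. Hence $y_t\in\mathcal X^k$ for all $t$.

At a state with distinct objects, ties between objects and ties with the threshold have $\mu$-measure zero. By dominated convergence, the selection $G$ of $\partial\mathcal C$ is continuous on the open set of such states. Thus $\mathcal C$ is continuously differentiable there. By Theorem IV.2, it remains to exclude limit points with coinciding objects.

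*1) The spread within groups.* Fix a partition of $\{1,\dots,k\}$ into groups, not all singletons, and fix $\delta>0$. Let $\Pi$ be the orthogonal projection that subtracts from each object the mean of its group. Put $D(y)=|\Pi y|$ and $D_t=D(y_t)$.

If object $i$ of group $J$ serves $x$, then

$$-\langle\Pi y,g(x,y)\rangle=\frac\kappa{2|J|}\sum_{l\in J}\Big(\big[|x-y^{(l)}|^2-|x-y^{(i)}|^2\big]-|y^{(l)}-y^{(i)}|^2\Big). \tag{14}$$

Each bracket is non-negative, and $|y^{(l)}-y^{(i)}|^2\le2D(y)^2$. So the left side is at least $-\bar\kappa D(y)^2$, and this also holds upon a miss. Consequently,

$$D_{t+1}\ge(1-\bar\kappa\eta_t)D_t,\qquad D_{t+1}^2\ge(1-2\bar\kappa\eta_t)D_t^2+\eta_t^2|\Pi g(x_t,y_t)|^2. \tag{15}$$

The first inequality uses $D_{t+1}D_t\ge\langle\Pi y_{t+1},\Pi y_t\rangle$.

Let $\mathcal N$ be the set of $y\in\mathcal X^k$ with $D(y)\le\epsilon$ whose group means are at least $\delta$ apart. We claim that there are $c>0$ and a finite family $\mathfrak B$ of balls of positive $\mu$-measure with the following property. For all small $\epsilon$, each $y\in\mathcal N$ has a ball $\mathfrak b(y)\in\mathfrak B$ such that, for $x\in\mathfrak b(y)$ and $y'\in\mathcal X^k$,

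$$|\Pi g(x,y')|\ge c\quad\text{if }|y'-y|\le\epsilon, \tag{16}$$

$$-\langle\Pi y',g(x,y')\rangle\ge cD(y')\quad\text{if }|y'-y|\le\epsilon D(y). \tag{17}$$

To prove this, choose distinct $a,b$ in one group $J$ with $|y^{(a)}-y^{(b)}|\ge D(y)/\sqrt k$. Let $e$ be a unit vector parallel to their difference, chosen arbitrarily if the difference is zero. Fix $r\in(0,\delta/4)$ with $h(2r)<C_\theta$.

The set $\mathcal X$ is compact and convex, with non-empty interior. Its part within distance $r$ of $y^{(a)}$ therefore contains a ball of radius $4r'$, where $r'>0$ does not depend on $y$. That ball contains a ball of radius $r'$ on which $|\langle e,x-y^{(a)}\rangle|\ge2r'$. The latter contains a ball of radius $r'/2$ centered on a fixed finite $r'/2$-net of $\mathcal X$. Take this last ball as $\mathfrak b(y)$.

For small $\epsilon$ and $|y'-y|\le\epsilon$, a member of $J$ serves each $x\in\mathfrak b(y)$ in state $y'$, from a distance in $[r',2r]$. Thus $\kappa$ and $|g|$ are bounded below. Since $|\Pi g|^2=(1-1/|J|)|g|^2$, this proves (16).

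If $|y'-y|\le\epsilon D(y)$, the brackets in (14) at $y'$ sum to at least

$$\big||x-y'^{(a)}|^2-|x-y'^{(b)}|^2\big|\ge\big(4r'/\sqrt k-O(\epsilon)\big)D(y).$$

The other terms of (14) are $O(\epsilon D(y))$, and $D(y')\le(1+\epsilon)D(y)$. This proves (17).

*2) Reduction to $D_t\to0$.* Average (17) over $\mathfrak b(y)$ and the bound $-\bar\kappa D(y)^2$ over the other requests. For small $\epsilon$ this gives $-\langle\Pi y,G(y)\rangle\ge c'D(y)$ on $\mathcal N$, with $c'>0$ independent of $\epsilon$.

The segment from $y-\Pi y$ to $y$ lies in $\mathcal N$. Almost everywhere along it, the derivative of $\mathcal C$ is $\langle G,\Pi y\rangle$. Hence

$$\mathcal C(y-\Pi y)-\mathcal C(y)\ge c'D(y).$$

At a critical point the left side is at most $LD(y)^2$. Fix $\epsilon<\min\{1,c'/L\}$, small enough for the bounds above. Then every critical point in $\mathcal N$ has $D=0$.

The limit set $\Omega$ of $(y_t)$ is compact and connected, because the sequence is bounded and its steps vanish. Almost surely it consists of critical points. Suppose that some point of $\Omega$ has coinciding objects. Choose one with the fewest distinct positions, and group its objects by position.

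By minimality, the group means are distinct throughout the compact set $\Omega_0=\Omega\cap\{D=0\}$. They are thus at least $2\delta$ apart for some rational $\delta>0$. Points of $\Omega$ near $\Omega_0$ are then critical points in $\mathcal N$, so they lie in $\Omega_0$. By connectedness, $\Omega=\Omega_0$.

There are countably many choices of partition and rational $\delta$. It therefore suffices to show, for each of them, that the event

$$E=\{D_t\to0\text{, and }y_t\in\mathcal N\text{ for all large }t\}$$

has probability zero.

*3) The event $E$ is null.* Divide the requests into consecutive blocks of length $n=m^2$. Call a block *complete* if each ball of $\mathfrak B$ receives one of its requests.

For a given ball $\mathfrak b$, split a block into $m$ parts of length $m$, and center the count in each part by its conditional mean. The centered counts are orthogonal, each with $L^2$ norm at most $m$. By Assumption 2, the total count differs from $n\mu(\mathfrak b)$ by at most $m^{3/2}+Km^{1+H}=o(n)$ in $L^2$. By Chebyshev's inequality, every block is incomplete with probability at most $\pi_n$, where $\pi_n\to0$.

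Give each block a weight equal to its first learning rate. The weights have infinite sum. By Fatou's lemma and Markov's inequality, with probability at least $1-2\pi_n$ there are infinitely many $N$ for which complete blocks carry at least half the weight of the first $N$ blocks. The blocks within which the learning rate falls by more than a factor of 2 have total weight at most 2.

On $E$, consider a late complete block within which the rate does not fall that much. Let it start at time $t$, and choose a time $s$ in it with $x_s\in\mathfrak b(y_t)$. We have $|y_s-y_t|\le nB\eta_t$ and $\eta_s\ge\eta_t/2$.

- If $\epsilon D_t\ge nB\eta_t$, then (17) gives $D_{s+1}-D_s\ge c\eta_t/2$.
- Otherwise $D_s+D_{s+1}=O(\eta_t)$, with a constant that depends on $n$ and $\epsilon$. By (15) and (16), $D_{s+1}^2-D_s^2\ge c^2\eta_t^2/4-O(\eta_t^3)$.

In both cases $D_{s+1}-D_s\ge c_n\eta_t$ for a constant $c_n>0$. By (15) and $D_t\to0$, the total decrease of $D$ within any block is a vanishing fraction of that block's weight.

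Summing over blocks shows that, on $E$, the sequence $(D_t)$ is unbounded outside an event of probability $2\pi_n$. This contradicts $D_t\to0$. Hence $\Pr(E)\le2\pi_n$ for every square $n$, and $\Pr(E)=0$. □

## References

[1] A. Sabnis, T. Si Salem, G. Neglia, M. Garetto, E. Leonardi, and R. K. Sitaraman. GRADES: Gradient descent for similarity caching. In *IEEE INFOCOM*, 2021.

[2] A. Sabnis, T. Si Salem, G. Neglia, M. Garetto, E. Leonardi, and R. K. Sitaraman. GRADES: Gradient descent for similarity caching. *IEEE/ACM Trans. Netw.*, 31(1):30–41, 2023.

[3] F. Falchi, C. Lucchese, S. Orlando, R. Perego, and F. Rabitti. A metric cache for similarity search. In *LSDS-IR*, 2008.

[4] S. Pandey, A. Broder, F. Chierichetti, V. Josifovski, R. Kumar, and S. Vassilvitskii. Nearest-neighbor caching for content-match applications. In *WWW*, 2009.

[5] S. Traverso, M. Ahmed, M. Garetto, P. Giaccone, E. Leonardi, and S. Niccolini. Temporal locality in today's content caching: Why it matters and how to model it. *ACM SIGCOMM Comput. Commun. Rev.*, 43(5), 2013.

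[6] M. E. Crovella and A. Bestavros. Self-similarity in World Wide Web traffic: Evidence and possible causes. *IEEE/ACM Trans. Netw.*, 5(6), 1997.

[7] W. Willinger, M. S. Taqqu, R. Sherman, and D. V. Wilson. Self-similarity through high-variability: Statistical analysis of Ethernet LAN traffic at the source level. *IEEE/ACM Trans. Netw.*, 5(1), 1997.

[8] L. Bottou. On-line learning and stochastic approximations. In *On-line Learning in Neural Networks*. Cambridge University Press, 1998.

[9] G. Pagès. A space quantization method for numerical integration. *J. Comput. Appl. Math.*, 89(1), 1998.

[10] C. Tang and C. Monteleoni. Convergence rate of stochastic k-means. In *AISTATS*, 2017.

[11] S. Dasgupta, G. Mahajan, and G. So. Convergence of online k-means. arXiv:2202.10640, 2022.

[12] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10(3), 2000.

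[13] J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 22(4), 2012.

[14] A. Alacaoglu and H. Lyu. Convergence of first-order methods for constrained nonconvex optimization with dependent data. In *ICML*, 2023.

[15] G. Fort, E. Moulines, A. Schreck, and M. Vihola. Convergence of Markovian stochastic approximation with discontinuous dynamics. *SIAM J. Control Optim.*, 54(2), 2016.

[16] V. Anantharam and V. S. Borkar. Stochastic approximation with long range dependent and heavy tailed noise. *Queueing Syst.*, 71, 2012.

[17] S. Laruelle and G. Pagès. Stochastic approximation with averaging innovation applied to finance. *Monte Carlo Methods Appl.*, 18(1), 2012.

[18] M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 44(1), 2005.

[19] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 20, 2020.

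[20] P. Bianchi, W. Hachem, and S. Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. arXiv:2108.02072, 2021.

[21] J. Qiu, B. Ma, A. Milzarek, and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.

[22] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29(1), 2019.

[23] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

[24] M. Maxwell and M. Woodroofe. Central limit theorems for additive functionals of Markov chains. *Ann. Probab.*, 28(2), 2000.

[25] K. Lê. A stochastic sewing lemma and applications. *Electron. J. Probab.*, 25, 2020.

[26] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 1971.
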